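\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cnt}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Wordle Without Thinking:\\ The Price of Guessing Only Feasible Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A word is feasible in a game of Wordle if it could still be the secret. We ask how much is lost, compared with optimal play on the same dictionary, by guessing only feasible words. We consider arbitrary dictionaries of words of length $k\ge2$, over alphabets of any size. Choosing the feasible words optimally has competitive ratio exactly $k$, both in the worst case and on average. Choosing them arbitrarily has worst-case ratio exactly $k^2-k+1$, which is $21$ for five-letter words. If the secret is uniformly random, choosing them uniformly at random has ratio between $\pi k/2$ and $2k$, within a factor two of the best guarantee that feasible guessing can offer. In contrast, for $k\ge 6$, choosing the feasible word of maximum entropy, or the one preferred by Knuth's minimax rule, has average ratio at least $(k-1)(k-3)/12$. For long words these heuristics can therefore be $\Omega(k)$ times worse than random guessing.
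\end{abstract}

\section{Intro}

Many people play Wordle by typing the first word they can think of that fits the colors on the screen. Sooner or later they fall into a trap. Suppose the dictionary is
\[
\{\texttt{FIGHT},\ \texttt{LIGHT},\ \texttt{MIGHT},\ \texttt{NIGHT},\ \texttt{SIGHT},\ \texttt{FILMS}\},
\]
and the guess \texttt{NIGHT} comes back with four green tiles. Trying the words that fit can take four more guesses. The word \texttt{FILMS} cannot be the secret, but it tells the four candidates apart. This article is about how deep such traps can be.

Lokshtanov and Subercaseaux~\cite{LS} proved that optimal play on a given dictionary is NP-hard, even with five-letter words, and Rosenbaum~\cite{Ros} showed that the problem is in NP. Guessing only words that fit appears twice in~\cite{LS}. Their Lemma~3 shows that any such play wins within $\sigma$ guesses, where $\sigma$ is the size of the alphabet. Their Algorithm~1 recurses on the words that fit, so that, as written, it searches only through strategies of this kind. We compare both with the true optimum, which can be far smaller than $\sigma$. That impossible guesses can help has long been known in Mastermind~\cite{Knuth,Ville}, and the effect has been measured on English word lists~\cite{Green}. We are not aware of earlier bounds on this loss, in terms of the word length, for arbitrary dictionaries. The guarantees known for general decision trees (see~\cite{LLM}) concern algorithms that may use every test at every step.

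Formally, a dictionary is a finite set $D\subseteq\Sigma^k$, known to the guesser, that contains the secret $w$ and all the allowed guesses. A guess $p$ is colored as follows. First, the positions $i$ with $p[i]=w[i]$ become green. Then, for each letter $a$, the remaining copies of $a$ in $p$ become yellow from left to right, until they run out or the number of green and yellow copies equals the number of copies of $a$ in $w$. Everything else is gray. The game ends when $w$ is guessed. A word of $D$ is \emph{feasible} if, as the secret, it would have produced all the colors seen so far. A strategy is feasible if it only guesses feasible words.

\section{Competitiveness Results}

For a deterministic strategy $S$, let $S(w)$ be the number of guesses it makes on secret $w$, including the last one. Given a distribution $\mu$ on $D$, define
\[
W(D)=\min_S\max_{w\in D}S(w),\qquad A_\mu(D)=\min_S\ \E_{w\sim\mu}\,S(w),
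\]
where $S$ need not be feasible. We write $A(D)$ when $\mu$ is uniform.

Fix $k$, and consider a rule that prescribes a strategy for every dictionary. Its \emph{worst-case ratio} is the infimum of those $c$ for which it wins within $c\,W(D)+O(1)$ guesses, on all dictionaries of $k$-letter words over all alphabets. Its \emph{average ratio} is defined in the same way, comparing its expected number of guesses on a uniform secret with $A(D)$. Hidden constants may depend on $k$ and $c$. We will prove four theorems, about four ways of choosing a feasible word.

\begin{theorem}[The best choice]\label{thm:best}
For every dictionary of $k$-letter words and every deterministic strategy $S$, there is a feasible strategy $S'$ with $S'(w)\le k\,S(w)$ for all secrets $w$. For every $k\ge2$, optimal feasible play has worst-case ratio exactly $k$ and average ratio exactly $k$.
\end{theorem}

\begin{theorem}[Any choice]\label{thm:any}
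On a dictionary $D$ of $k$-letter words, every feasible strategy wins within $(k^2-k+1)(W(D)+1)$ guesses. For every $k\ge2$, guessing the alphabetically first feasible word has worst-case ratio exactly $k^2-k+1$.
\end{theorem}

\begin{theorem}[A random choice]\label{thm:random}
Let the secret be drawn from any distribution $\mu$ on a dictionary $D$ of $k$-letter words. Drawing each guess from $\mu$ conditioned on being feasible takes at most $2k\,A_\mu(D)-1$ guesses in expectation. For every $k\ge2$, guessing a uniformly random feasible word has average ratio between $\pi k/2$ and $2k$.
\end{theorem}

A guess splits the feasible words into \emph{classes} according to the colors they would produce. Four standard heuristics~\cite{Knuth,Kooi,Green} choose the guess that minimizes the largest class, minimizes the expected size of the secret's class, maximizes the entropy of the partition, or maximizes the number of classes.

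\begin{theorem}[A greedy choice]\label{thm:greedy}
Restrict the four heuristics to feasible guesses, with ties broken in any way.
\begin{enumerate}
\item[(a)] For $k\ge6$, each of the first three has average ratio at least $(k-1)(k-3)/12$.
\item[(b)] For $k\ge2$, the fourth has infinite average ratio, as does alphabetical guessing.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:random}, on the dictionaries that prove Theorem~\ref{thm:greedy}(a) the three heuristics use $\Omega(k)$ times as many guesses as the random guesser. All our lower bounds use large alphabets, which is unavoidable given the bound of $\sigma$ guesses in~\cite{LS}.

\medskip
We begin by replacing colors with sets. A word $p$ has the \emph{position feature} $[i,a]$ if $p[i]=a$. It has the \emph{count feature} $\cnt at$, for $t\ge1$, if it contains at least $t$ copies of $a$. Let $F(p)$ be the set of its $2k$ features.

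\begin{lemma}\label{lem:features}
Given a guess $p$, its colors on secret $w$ and the set $F(p)\cap F(w)$ determine each other. In a game where every guess is feasible:
\begin{enumerate}
\item[(a)] a feature of $w$ that appears in some guess appears in all later guesses;
\item[(b)] a feature that $w$ lacks appears in at most one guess.
\end{enumerate}
\end{lemma}

\begin{proof}
The green tiles correspond to the common position features. The number of copies of $a$ that are not gray is the number of common count features of $a$. These data also determine where the yellow tiles go, which proves the first claim. Thus, if $q$ is feasible at some point after $p$ was guessed, then $F(p)\cap F(q)=F(p)\cap F(w)$. Both (a) and (b) follow.
\end{proof}

In particular, a guess reveals which of its letters occur in the secret. The next lemma gives the upper bounds of both Theorem~\ref{thm:best} and Theorem~\ref{thm:random}. It turns a strategy into a sequence of yes-or-no questions where, as in Hangman, only the negative answers are counted.

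\begin{lemma}\label{lem:order}
For every deterministic strategy $S$ there are a linear order $\prec$ on $D$ and sets of features $N(x)$, for $x\in D$, such that:
\begin{enumerate}
\item[(i)] $N(x)\cap F(x)=\emptyset$;
\item[(ii)] if $x\prec y$, then $F(x)\cap N(y)\ne\emptyset$;
\item[(iii)] $|N(x)|\le k\,S(x)-1$.
\end{enumerate}
Consequently, in any game with secret $w$ where every guess is feasible, at most $k\,S(w)-1$ guesses $p$ satisfy $p\prec w$.
\end{lemma}

\begin{proof}
We simulate $S$ by asking whether the secret has one feature at a time. When $S$ guesses $g$, we go through the count features $\cnt at$ of $g$ in order of increasing $t$, and then through its position features. We skip a question if all words of $D$ compatible with the previous answers agree on it. By Lemma~\ref{lem:features} we learn the colors of $g$, and we continue until they are all green.

This gives a binary decision tree with one leaf for each word. Let $N(x)$ be the set of features that are asked and answered \emph{no} on the path to $x$. Order the leaves by putting the \emph{yes} subtree first at every node. Then (i) is immediate, and (ii) follows by looking at the node where the paths to $x$ and $y$ part.

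For (iii), let the secret be $x$. The last guess of $S$ is $x$ itself and gives no negative answers. Call a negative answer \emph{extra} if it concerns a count feature of a letter that occurs in $x$. Consider a wrong guess, and a letter $a$ that occurs $c\ge1$ times in it. If $a$ does not occur in $x$, then all questions about $a$ other than $\cnt a1$ are skipped, so $a$ causes at most one negative answer. If $a$ occurs in $x$, then it causes at most $c$ negative answers that are not extra. Hence the whole game has at most $k(S(x)-1)$ negative answers that are not extra.

An extra answer reveals the exact number of copies of its letter, so each letter of $x$ causes at most one. There cannot be $k$ of them. Otherwise, when the last one came up, $k$ distinct letters would be known to occur in the secret, so all counts would be known and the question would have been skipped. Therefore $|N(x)|\le k(S(x)-1)+k-1$.

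Finally, every guess $p\prec w$ has a feature in $N(w)$ by (ii). By (i) and Lemma~\ref{lem:features}(b), no such feature appears in two guesses.
\end{proof}

Our lower bounds need words that play the role of \texttt{FILMS}. If $X$ is a set of letters whose size is a multiple of $k$, a \emph{packing} of $X$ is a set of $|X|/k$ words that together use each letter of $X$ once. We write $x^j$ for $j$ copies of the letter $x$. Letters and sets of letters that are introduced separately in a construction are disjoint.

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Let $S'$ always guess the first feasible word in the order of Lemma~\ref{lem:order}. The secret $w$ is always feasible, so every wrong guess precedes it, and $S'(w)\le k\,S(w)$.

For the worst-case lower bound, let $|X|=kn$. The dictionary consists of all words $ax^{k-1}$ with $a,x\in X$, together with a packing $Q$ of $X$. Guessing all of $Q$ either wins or reveals the set of letters of the secret, which leaves at most two candidates. So $W(D)\le n+2$.

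Now take a feasible strategy. Let $g$ be its first guess, let $a=g[1]$, and let $q$ be the word of $Q$ that contains $a$. The set $B$ of letters of $g$ and $q$ has size at most $k+1$. Consider the candidates $ax^{k-1}$ with $x\notin B$. On each of them the first tile of $g$ is green, so every later guess starts with $a$, and thus contains at most one letter outside $B$. All candidates whose letter $x$ has not appeared in a guess produce the same colors. The last candidate to have its letter appear therefore needs at least $1+(kn-k-1)=k(n-1)$ guesses. Letting $n\to\infty$ gives the ratio $k$.

For the average lower bound, fix $s>k$, and let $n\to\infty$ with $r=\lceil\sqrt n\,\rceil$. For $1\le i\le s$, take a set $X_i$ of $kn$ letters, a packing $Q_i$ of $X_i$, and a set $C_i$ of $r$ letters. The dictionary consists of the $sn$ packing words and the $srkn$ \emph{main} words $cx^{k-1}$, where $c\in C_i$ and $x\in X_i$ for some $i$.

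An unrestricted guesser first tries one main word for each of the $sr$ possible letters $c$. If she finds a letter of $C_i$, she goes through $Q_i$ until she finds $x$, and then wins. Otherwise she tries all packing words. Hence
\[
A(D)\le sr+\frac{n+1}{2}+1+\frac{(sn)^2}{srkn}=(1+o(1))\,\frac n2 .
\]

Now take a feasible strategy, which we may assume to be deterministic. Follow it for at most $kn$ guesses along the branch where all tiles are gray, and let $B$ be the set of letters it uses. Then $|B|\le k^2n$. Call a main word $cx^{k-1}$ \emph{good} if $x\notin B$, and let $m_c\le kn$ be the number of good words starting with $c$. The average of $m_c$ over all $c$ is at least $(1-k/s)kn$.

If $c\notin B$, then each good word starting with $c$ needs more than $kn$ guesses. If $c\in B$, these words all produce the same colors up to and including the first guess that contains $c$, where $c$ turns green. From then on every guess starts with $c$, and either wins or is colored in the same way by all these words. So they are found in distinct rounds. In both cases they need at least $m_c^2/2$ guesses in total. By convexity, the average over main words is at least $(1-k/s)^2kn/2$. Main words are a $1-o(1)$ fraction of $D$, so the ratio is at least $(1-k/s)^2k$, and $s$ was arbitrary.
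\end{proof}

The official hard mode of Wordle is more permissive than feasibility~\cite{Green}: green letters must stay in place, and yellow letters must be reused. Feasible guesses obey this rule, and the two lower bounds above only use that green letters stay in place. Thus the price of the official hard mode is also exactly $k$.

In order to prove Theorem~\ref{thm:any}, we need to describe a trap. Call a set $P\subseteq D$ a \emph{trap} if there is a proper subset $G$ of the positions such that the words of $P$ agree on $G$, and every letter that a word of $P$ has outside $G$ occurs in no other word of $P$. We call these the \emph{private} letters of that word. The following is a standard adversary argument, of the kind used for the extended teaching dimension~\cite{Heg}.

\begin{lemma}\label{lem:trap}
For every trap $P$, there are at most $W(D)$ words of $D$ that together contain a private letter of each word of $P$. In particular, $|P|\le k\,W(D)$.
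\end{lemma}

\begin{proof}
Assume $P\neq\emptyset$. Say that a guess \emph{touches} $p\in P$ if it contains a private letter of $p$. A guess is colored in the same way by all the words of $P$ that it does not touch. Run an optimal strategy, always answering as the untouched words would, until the first guess $g_m$ after which all of $P$ has been touched. Some $p\in P$ is not touched by $g_1,\dots,g_{m-1}$. The answers to these guesses are those of the secret $p$, and none of the guesses is $p$, because $p$ touches itself. So $m\le W(D)$. Each guess touches at most $k$ words, which gives the second claim.
\end{proof}

A feasible guesser can fall into $k$ traps in a row, one for each number of green tiles. This suggests a ratio of $k^2$. The true ratio is smaller because the words that get out of traps most efficiently are possible secrets too, and they form a trap of their own.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
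Write $W=W(D)$, and consider a game with secret $w$ where every guess is feasible. Call a guess \emph{stray} if one of its positions that is not green holds a letter of $w$. Such a guess has a feature $[i,a]$ where $a$ occurs in $w$ and $a\ne w[i]$. There are at most $k(k-1)$ such features, so by Lemma~\ref{lem:features}(b) there are at most $k(k-1)$ stray guesses.

For $0\le j\le k-1$, let $P_j$ be the set of guesses that are not stray and have exactly $j$ green tiles. The sets of green positions are nested by Lemma~\ref{lem:features}(a), so the words of $P_j$ have the same green positions. Their other letters do not occur in $w$, so by Lemma~\ref{lem:features}(b) each of those letters occurs in only one guess of the entire game. In particular, $P_j$ is a trap.

For each $j\ge1$, take the at most $W$ words that Lemma~\ref{lem:trap} provides for $P_j$. Assign each $p\in P_j$ to one of them that contains a private letter of $p$. No word is assigned more than $k$ guesses. Call a word \emph{full} if it is assigned exactly $k$, and let $h_j$ be the number of full words for $P_j$. Then
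\[
|P_j|\le(k-1)W+h_j .
\]
A full word consists of one private letter from each guess assigned to it, and nothing else. Hence no letter is shared by two words in the list formed by $P_0$ and the full words for all $j\ge1$. This list is a trap with $G=\emptyset$, and Lemma~\ref{lem:trap} gives
\[
|P_0|+h_1+\dots+h_{k-1}\le kW .
\]
Including the stray guesses and the winning guess, the length of the game is at most
\[
(k-1)^2W+kW+k(k-1)+1=(k^2-k+1)(W+1).
\]

For the lower bound, take letters $c_1,\dots,c_k$, a set $X_0$ of $n$ letters, and sets $X_1,\dots,X_{k-1}$ of $kn$ letters each. Order the alphabet so that
\[
X_0<c_1<X_1<c_2<\dots<X_{k-1}<c_k .
\]
The dictionary contains the word $w=c_1\cdots c_k$, the sets
\[
P_j=\{c_1\cdots c_j\,x^{k-j} : x\in X_j\}\qquad(0\le j\le k-1),
\]
and a packing $Q_j$ of $X_j$ for each $j\ge1$. The set $P_0\cup Q_1\cup\dots\cup Q_{k-1}$ consists of $kn$ words, no two of which share a letter. Let $Y$ be the set of their first letters. We complete the dictionary with a packing $Q_0$ of $Y$, writing each of its words in increasing order of letters.

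An unrestricted guesser starts with $w$. If she sees $j$ green tiles, with $1\le j\le k-1$, then the secret is in $P_j$, and guessing all of $Q_j$ identifies it. If she sees none, she guesses all of $Q_0$. Either this wins, or the secret is in $P_0\cup Q_1\cup\dots\cup Q_{k-1}$ and is identified by its only letter in $Y$. Thus $W(D)\le n+2$.

On secret $w$, the alphabetical guesser plays all of $P_0,P_1,\dots,P_{k-1}$ and then $w$. Indeed, this sequence is in alphabetical order. It is feasible, since a word of $P_j$ shares with each later word of the sequence exactly the features of the prefix $c_1\cdots c_j$. The only other words that precede $w$ are words of $Q_0$ that start with some $x\in X_0$, and these come after $x^k$, which makes them infeasible. The game lasts $n+(k-1)kn+1=(k^2-k+1)n+1$ guesses.
\end{proof}

The guesser of Theorem~\ref{thm:random} is an instance of Thompson sampling~\cite{Tho}. We use the usual starting point for analyzing it: given the past, the guess and the truth have the same distribution~\cite{RVR}. Sellke and Valiant~\cite{SV} recently proved that, for Bayesian bandits with independent arms, Thompson sampling makes at most twice as many mistakes in expectation as any other policy. In Wordle one guess gives information about many words, the letters of the secret can be arbitrarily correlated, and the ratio turns out to grow with $k$.

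The constant $\pi/2$ comes from self-organizing lists. When $k=1$, the expected number of guesses is $1+\sum_{x\ne y}\mu(x)\mu(y)/(\mu(x)+\mu(y))$, which is the stationary search cost of the move-to-front rule. Chung, Hajela and Seymour~\cite{CHS} proved that this is at most $\pi/2$ times the optimum. Gonnet, Munro and Suwanda~\cite{GMS} had shown that inverse-square probabilities approach this ratio, and our lower bound borrows their distribution.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Apply Lemma~\ref{lem:order} to a strategy $S$ that attains $A_\mu(D)$. Fix a history of $t-1$ wrong guesses and their colors, and let $C$ be the resulting feasible set. The probability of this history is the same for all secrets in $C$, and is zero for all others. Given the history, the secret $w$ and the next guess $p_t$ are therefore independent samples from $\mu$ conditioned on $C$. The events $p_t\prec w$ and $w\prec p_t$ are then equally likely, and their union is the event that $p_t$ is wrong. Summing over all histories and all $t$, and using Lemma~\ref{lem:order},
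\[
\E\,\#\{t:p_t\ne w\}=2\,\E\,\#\{t:p_t\prec w\}\le2\,\E\,[k\,S(w)-1]=2k\,A_\mu(D)-2 .
\]
Adding the winning guess proves the upper bound.

For the lower bound, fix an integer $T\ge2$, and let $n\to\infty$ through multiples of $k$. For each $i$ with $n<i\le Tn$, take a letter $a_i$ and a set $C_i$ of
\[
d_i=\lceil n^{5/2}/i^2\rceil
\]
words $a_ix^{k-1}$, using a new letter $x$ for every word. Add a packing $Q$ of the letters $a_i$, grouped in order of their indices. Note that $d_i=\Theta(\sqrt n)$ and $|D|=\Theta(n^{3/2})$.

An unrestricted guesser goes through $Q$ in order until some tile is not gray. If she has not won, she knows which $C_i$ contains the secret, and she tries its words. Summing over all secrets,
\[
|D|\,A(D)\le|Q|^2+\sum_i d_i\Bigl(\frac ik+1+d_i\Bigr)=(1+o(1))\,\frac{n^{5/2}\ln T}{k}.
\]

The random guesser can be simulated by scanning $D$ in a uniformly random order and guessing each word that is feasible when it is reached. Fix a secret $w\in C_i$ and an index $j\ne i$. At most $d_i+d_j+2$ words contain $a_i$ or $a_j$. With probability at least $d_j/(d_i+d_j+2)$, the first of them in the scan is a word $p\in C_j$. In that case no earlier word shares a letter with $p$ or with $w$, so $p$ is reached, is feasible, and is guessed. The expected number of guesses, summed over all secrets, is therefore at least
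\[
\sum_{i\ne j}\frac{d_id_j}{d_i+d_j+2}
=(1+o(1))\sum_{i\ne j}\frac{n^{5/2}}{i^2+j^2}
=(1+o(1))\,n^{5/2}\int_1^T\!\!\int_1^T\frac{dx\,dy}{x^2+y^2}.
\]
As $\arctan(1/x)\le1/x$, the double integral is
\[
2\int_1^T\Bigl(\frac\pi4-\arctan\frac1x\Bigr)\frac{dx}{x}\ \ge\ \frac\pi2\ln T-2 .
\]
The random guesser's average is $\Omega(n)$, so additive constants do not matter. Its ratio is at least $k(\pi/2-2/\ln T)$ for every $T$.
\end{proof}

It remains to mislead the greedy heuristics. As in the known lower bounds for greedy decision trees~\cite{Das,LLM}, we offer guesses that look slightly better than the useful ones. The next lemma lets us treat three heuristics together. For a guess $g$, let $h(g)$ be the fraction of the feasible words that lie outside its largest class.

\begin{lemma}\label{lem:greedy}
For every $k$ there is $\eta>0$ such that, if $0<h(g)\le\eta$ and $h(g')\le0.7\,h(g)$, then each of the first three heuristics strictly prefers $g$ to $g'$.
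\end{lemma}

\begin{proof}
As fractions of the feasible set, the largest class has size $1-h$, and the secret's class has expected size between $(1-h)^2$ and $(1-h)^2+h^2$. There are at most $3^k$ classes, so the entropy is between $h\ln(1/h)$ and $h\ln(1/h)+h(1+k\ln3)$. For small $h$ all these bounds are monotone, and the leading terms $h$, $2h$ and $h\ln(1/h)$ decide the three comparisons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
For (a), let $L=\lfloor k/2\rfloor-1\ge2$. Let $n=q^{L+1}$ and $b=q^L$, where $q\to\infty$ through multiples of $3(k-1)$. Take a complete $n$-ary tree of depth $L$, and use its nodes other than the root as letters. The \emph{path} of a node is the string of letters leading from the root to it. Since $n^L=b^{L+1}$, we can identify the leaves with the vectors $z\in\{1,\dots,b\}^{L+1}$. Take also $n$ letters called \emph{keys}, and a letter $\#$. There are three kinds of words.
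\begin{enumerate}
\item For each key $a$ and leaf $z$ there is a \emph{main word}. It consists of the path of $z$, then $a$, and then the $L+1$ \emph{code letters} $(a,i,z_i)$. If $k$ is odd, we append another copy of $a$.
\item Split the children of each internal node $v$ into triples. For each triple there is a \emph{decoy of $v$}. It consists of the path of $v$ and then the triple, with the last letter repeated to reach length $k$.
\item Split the keys into groups of $k-1$. For each group there is a \emph{probe}, which consists of $\#$ and then the group.
\end{enumerate}
There are $n^{L+1}$ main words, at most $n^L$ decoys, and $n/(k-1)$ probes.

An unrestricted guesser first plays all probes. If she finds a key $a$, she plays the $b$ main words with key $a$ and leaves $(j,\dots,j)$. These reveal all code letters, and she wins with one more guess. If she finds no key and has not won, the secret is a decoy, and she walks down from the root. At a node $v$, playing its $n/3$ decoys either wins or reveals the only child of $v$ that occurs in the secret. The walk takes at most $Ln/3$ guesses and is needed with probability at most $1/n$. Hence
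\[
A(D)\le\frac n{k-1}+b+1+L=(1+o(1))\,\frac n{k-1}.
\]

Now consider any of the three heuristics. In the first round the largest class of each guess is the all-gray one. Counting the words that share a letter with the guess, we find that probes have $h=(k-1+o(1))/n$, decoys have $h\le(3+o(1))/n$, and main words have $h\le(2+o(1))/n$. Since $k-1\ge5$, Lemma~\ref{lem:greedy} shows that the first guess is a probe. With probability $1-o(1)$ the secret is a main word whose key is not in that probe, and we condition on this event. All probes are now infeasible, $n'=n-k+1$ keys survive, and the leaf of the secret is uniform.

For a node $u$, let $D_u$ consist of the main words with a surviving key and a leaf in the subtree of $u$, together with the decoys of the nodes of that subtree. Let $v$ be an internal node and $U$ a union of its triples. Say that the game is in \emph{state} $(v,U)$ if the feasible set consists of the sets $D_u$ for $u\in U$ and the decoys of $v$ whose triples lie in $U$. After the probe, the state is the root with all its children.

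We claim that in a state with $\rho=|U|\ge\sqrt n$, the heuristic guesses a decoy of $v$. The sets $D_u$ for $u\in U$ have a common size $m\ge n'$, so there are $(1+o(1))\rho m$ feasible words. They all start with the path of $v$, and do not repeat its letters. Thus the words that share no further letter with a feasible guess form one class. A decoy of $v$ shares a further letter with exactly $3m+1$ feasible words, so it has $h=(3+o(1))/\rho$. Any other feasible guess lies in some $D_u$. It shares further letters only with words of $D_u$, with one decoy of $v$, and with main words that have its key, if it has one. So it has
\[
h\le\frac{1+o(1)}{\rho}+\frac1{n'}\le\frac{2+o(1)}{\rho},
\]
and the claim follows from Lemma~\ref{lem:greedy}.

Let $u$ be the child of $v$ in the secret. If the guessed triple misses $u$, it is removed from $U$. If it contains $u$, the feasible set becomes exactly $D_u$, because every word of $D_u$ has $u$ once, in the same position, and has no other letter of the triple. Unless $u$ is a leaf, this is the state formed by $u$ and all its children.

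When the game arrives at $v$, the triple containing $u$ is uniform. So for each $i\le(n-\sqrt n)/3$, it is hit by the $i$-th guess at $v$ with probability $3/n$. The game therefore descends to $u$ in this way with probability $1-o(1)$, and spends at least $(1-o(1))n/6$ guesses at $v$ in expectation. Over the $L$ levels, the heuristic makes at least $(1-o(1))Ln/6$ guesses on average. Its ratio is at least $L(k-1)/6\ge(k-1)(k-3)/12$.

For (b), take the $n^2$ \emph{grid words} $a_ib_j^{\,k-1}$, for $1\le i,j\le n$. Add $J=\lfloor n^{3/2}\rfloor$ gadgets, each made of the four words $x^k$, $y^k$, $xy^{k-1}$, $yx^{k-1}$ on two new letters. The $n$ guesses $a_ib_i^{\,k-1}$ identify any grid word, and gadget words can then be tried one by one. So $A(D)\le n+1+(4J)^2/n^2=O(n)$.

With probability $1-o(1)$ the secret is a grid word. A grid guess creates at most four classes. As long as only gadget words have been guessed and some gadget is unused, the word $xy^{k-1}$ of that gadget is feasible and creates five. So the fourth heuristic makes at least $J$ guesses before trying a grid word. The alphabetical guesser does too, if the gadget letters come first in the alphabet. As $J/n\to\infty$, both ratios are infinite.
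\end{proof}

\section{Open Problems}

Three questions remain.

\begin{enumerate}
\item What is the exact average ratio of the random guesser? Theorem~\ref{thm:random} leaves a gap of $4/\pi$. For move-to-front, the same gap was closed using Hilbert's inequality~\cite{CHS}.
\item Do the first three heuristics, restricted to feasible guesses, have average ratio $O(k^2)$? Theorem~\ref{thm:any} gives this bound for the worst case, but Theorem~\ref{thm:greedy}(b) shows that it does not transfer to the average for every rule.
\item How large must the alphabet be for these losses to appear? The lower bound in Theorem~\ref{thm:any} uses more than $k^2$ letters when $n$ is large, while the loss can never exceed a factor of $\sigma$. What is the largest possible loss as a function of both $k$ and $\sigma$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{LS} D. Lokshtanov and B. Subercaseaux. Wordle is NP-hard. \emph{Fun with Algorithms}, 2022. arXiv:2203.16713.
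\bibitem{Ros} W. Rosenbaum. Finding a winning strategy for Wordle is NP-complete. arXiv:2204.04104, 2022.
\bibitem{Knuth} D. E. Knuth. The computer as Master Mind. \emph{Journal of Recreational Mathematics} 9, 1976--77.
\bibitem{Ville} G. Ville. An optimal Mastermind (4,7) strategy and more results in the expected case. arXiv:1305.1010, 2013.
\bibitem{Green} R. I. Greenberg. Effective Wordle heuristics. arXiv:2408.11730, 2024.
\bibitem{LLM} R. Li, P. Liang and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. \emph{SODA}, 2020. arXiv:1906.11385.
\bibitem{Kooi} B. Kooi. Yet another Mastermind strategy. \emph{ICGA Journal} 28, 2005.
\bibitem{Heg} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem{Tho} W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 1933.
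\bibitem{RVR} D. Russo and B. Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research} 39, 2014.
\bibitem{SV} M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
\bibitem{CHS} F. R. K. Chung, D. J. Hajela and P. D. Seymour. Self-organizing sequential search and Hilbert's inequalities. \emph{Journal of Computer and System Sciences} 36(2):148--157, 1988.
\bibitem{GMS} G. H. Gonnet, J. I. Munro and H. Suwanda. Exegesis of self-organizing linear search. \emph{SIAM Journal on Computing} 10, 1981.
\bibitem{Das} S. Dasgupta. Analysis of a greedy active learning strategy. \emph{NIPS}, 2004.
\end{thebibliography}
\end{document}
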